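\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algpseudocode}
\usepackage[ruled]{algorithm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill$\Box$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fm}{F_m}

\begin{document}
\title{A short convergence proof for stochastic block coordinate and function alternation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Block-SMOO is a stochastic method for multi-objective optimization in which every step uses one objective and changes one block of variables. Tran and Vicente, who introduced it, proved that it converges at the rate $\mathcal{O}(1/T^{1/2})$ on smooth non-convex problems. We give a simpler proof of their theorem, under the same assumptions and with a smaller bound. The proof regards a whole outer iteration as one biased gradient step. The length and the bias of this step are both controlled by the Cauchy--Schwarz inequality, applied coordinate by coordinate. Their convex and Polyak--\L{}ojasiewicz theorems follow in a few more lines. The order of the steps plays no role, and so the proof also covers the inverted-loop and parallel variants that they left for future work.

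\section{Introduction}\label{sec:int}

When a multi-objective problem has many variables, it can be much cheaper to work on one objective and one group of variables at a time. The problem of interest here is
\begin{align*}
\min_{x\in\R^n}\ (f_1(x),\dots,f_q(x)),\qquad f_k(x)=\E[g_k(x,\xi)],
\end{align*}
with the coordinates of $x$ divided into $s$ disjoint blocks. The objectives are smooth, possibly non-convex, and known only through stochastic gradients. The Block-SMOO algorithm of Tran and Vicente~\cite{TV} visits the blocks in turn and spends $p$ steps on each, shared among the objectives in prescribed proportions. Their main theorem \cite[Theorem~3.1]{TV} bounds the expected squared gradient norm of the corresponding weighted sum $\Fm$ after $T$ outer iterations.

\subsection{Literature review and motivation}

The two kinds of alternation were first studied separately. Xu and Yin~\cite{XY} analyzed stochastic gradient steps that cycle through blocks, and Cai et al.~\cite{CSWD} obtained non-convex rates for cyclic block methods with variance reduction. Liu and Vicente~\cite{LV} analyzed alternation between two convex objectives.

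For Block-SMOO, the only proof we know is the original one \cite[Appendices~A and~B]{TV}. It applies the descent lemma at each of the $sp$ inner steps. The gradient of $\Fm$ then appears at every inner iterate, and it is moved back in two stages. The first stage moves it to the start of the current block. This creates an error term, called $A^t$, which is split in two and bounded using pointwise gradient bounds and a first-moment estimate of the displacement. The second stage moves it to the start of the outer iteration, using a second-moment estimate.

For incremental gradient methods there is a classical alternative, which is to regard a full pass as one gradient step with an error; see Bertsekas and Tsitsiklis~\cite{BT}. The rates for shuffling methods in~\cite{NTPNV,MKR} are obtained in this way. Two papers that apply the idea to block updates are the closest to ours in technique. Palagi and Seccia~\cite{PS} show that a block-coordinate incremental gradient method is a gradient method with errors, and deduce its convergence. Yang et al.~\cite{YRJTP} prove rates for a method that visits every pair of a coordinate mask and a data sample once per cycle. The rates in~\cite{NTPNV,MKR,YRJTP} concern exact component gradients and step sizes that are small relative to the inverse of the smoothness constant $L$. The theorem of~\cite{TV} allows noise in every step and imposes no relation between the step size and $L$.

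\subsection{Contributions of this paper}

We prove the main theorem of~\cite{TV}, constants included, by applying the descent lemma once per outer iteration. The gradient of $\Fm$ is evaluated only at the outer iterates and never has to be moved. The term $A^t$, the pointwise gradient bounds, and the first-moment estimate all disappear from the proof. What remains is one elementary inequality, used twice, followed by the usual computation for biased stochastic gradient descent~\cite{GL,AS}. The descent lemma is the only result that we quote.

The full-pass viewpoint is borrowed from the works above, but it needs one more ingredient to give the bound of~\cite{TV}. Estimating the length of a pass by the triangle inequality produces a term proportional to $Ls^2p$ where that bound has $2Lsp^2$, which is too large when there are many blocks and $L$ is small. We use instead that steps in different blocks are orthogonal. Although a pass has $sp$ steps, each coordinate takes part in only $p$ of them, so the Cauchy--Schwarz inequality costs a factor $p$ rather than $sp$. This inequality is standard. Our observation is that it bounds both the length and the bias of a pass well enough to give the whole theorem.

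Section~\ref{sec:alg} recalls the algorithm. Section~\ref{sec:ana} presents the non-convex theorem and then the convex and Polyak--\L{}ojasiewicz (PL) theorems, and Section~\ref{sec:con} treats two variants of the algorithm. The complete proof of the main theorem consists of Appendices~\ref{sec:basic} and~\ref{sec:non-convex}.

\section{The block coordinate and function alternation algorithm}\label{sec:alg}

Let $m_1,\dots,m_q$ be non-negative integers with sum $p\ge1$, and let
\begin{align*}
\Fm:=\frac1p\sum_{k=1}^q m_kf_k .
\end{align*}
We write $P_i$ for the projection of $\R^n$ that keeps the coordinates of block $i$ and sets the others to zero. Algorithm~\ref{alg} is the method of~\cite{TV}, with the $N:=sp$ steps of an outer iteration numbered consecutively. Our $x^t$ and $y_{ip+j}$ are denoted there by $x^{t,0,0}$ and $x^{t,i,j}$.

\begin{algorithm}[ht]
\caption{Block-SMOO~\cite{TV}}\label{alg}
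\begin{algorithmic}[1]
\State \textbf{Input:} a point $x^0$, step sizes $\alpha_t>0$, and frequencies $m_1,\dots,m_q$.
\For{$t=0,\dots,T-1$}
  \State Set $y_0=x^t$.
  \For{$\ell=0,\dots,N-1$}
    \State Select a block $i_\ell$ and an objective $k_\ell$ as described below.
    \State Draw a fresh sample $\xi_\ell$ and compute $d_\ell=P_{i_\ell}\nabla g_{k_\ell}(y_\ell,\xi_\ell)$.
    \State Set $y_{\ell+1}=y_\ell-\alpha_td_\ell$.
  \EndFor
  \State Set $x^{t+1}=y_N$.
\EndFor
\end{algorithmic}
\end{algorithm}

The blocks are visited in any order, each for $p$ consecutive steps. During these $p$ steps, objective $k$ is selected $m_k$ times, again in any order. The orders may be random and may depend on the past. We use only the following consequence of this rule:
\begin{align}\label{eq:count}
\text{in each outer iteration, every pair $(i,k)$ is selected exactly $m_k$ times.}
\end{align}

\section{Convergence analysis}\label{sec:ana}

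We begin with the main theorem, which requires no convexity. The other two theorems reuse the estimates from its proof.

\subsection{The non-convex case}

The two assumptions are those of~\cite{TV}.

\begin{assumption}[Smoothness and Lower Bound]\label{as:L}
Each gradient $\nabla f_k$ is Lipschitz continuous on $\R^n$ with constant $L>0$, and $F^*:=\inf_x\Fm(x)$ is finite.
\end{assumption}

\begin{assumption}[Unbiasedness and Bounded Second Moment]\label{as:g}
There is a constant $\sigma\ge0$ such that, for all $k$ and $x$,
\begin{align*}
\E_\xi[\nabla g_k(x,\xi)]=\nabla f_k(x)
\qquad\text{and}\qquad
\E_\xi\|\nabla g_k(x,\xi)\|^2\le\sigma^2 .
\end{align*}
\end{assumption}

It is remarked in~\cite{TV} that Assumption~\ref{as:g} is needed only for the partial gradients $P_i\nabla g_k$. Our proofs of Theorems~\ref{thm:non-convex} and~\ref{thm:convex} use only this weaker form.

\begin{theorem}\label{thm:non-convex}
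Suppose that Assumptions~\ref{as:L} and~\ref{as:g} hold. Run Algorithm~\ref{alg} for $T\ge1$ outer iterations with $\alpha_t=1/\sqrt T$, and let $\bar x=x^\tau$, where $\tau$ is uniform on $\{0,\dots,T-1\}$ and independent of the run. Then
\begin{align}
\E\|\nabla\Fm(\bar x)\|^2
&\le\frac{2\,\E[\Fm(x^0)-F^*]}{p\sqrt T}+\frac{L\sigma^2sp}{\sqrt T}+\frac{L^2\sigma^2s^2p^2}{2T}\label{eq:ours}\\
&\le\frac{2}{\sqrt T}\left(\E[\Fm(x^0)-F^*]+L\sigma^2p^2\left[s+\frac{Ls^3}{3}\right]\right).\label{eq:theirs}
\end{align}
\end{theorem}

The bound~\eqref{eq:theirs} is \cite[Theorem~3.1]{TV}. It follows from~\eqref{eq:ours} term by term, because $s,p,T\ge1$. In the last term, the dependence on the number of blocks improves from $s^3$ to $s^2$.

The proof is given in Appendix~\ref{sec:non-convex}, and its idea is as follows. If all gradients in an outer iteration were exact and evaluated at $x^t$, then by~\eqref{eq:count} the steps would add up to $-\alpha_tp\nabla\Fm(x^t)$. The noise has mean zero, so the only bias comes from the distance between $y_\ell$ and $x^t$. One estimate of this distance bounds the bias and, for $\ell=N$, the quadratic term of the descent lemma. With $\eta_t:=\alpha_tLsp$, the outcome is
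\begin{align}\label{eq:descent}
\E[\Fm(x^{t+1})]+\frac{\alpha_tp}{2}\,\E\|\nabla\Fm(x^t)\|^2
\le\E[\Fm(x^t)]+\frac{\alpha_tp}{2}\,\sigma^2\left(\eta_t+\frac{\eta_t^2}{2}\right)
\end{align}
for every step size $\alpha_t>0$, and the theorem follows by summation.

\subsection{The convex case}

For a bound on function values we add the following assumption. It is implied by \cite[Assumption~3.3]{TV}, where every $f_k$ is convex.

\begin{assumption}[Convexity and Bounded Iterates]\label{as:convex}
The function $\Fm$ is convex and has a minimizer $x^*$, and there is a constant $\Delta$ such that $\|x^t-x^*\|\le\Delta$ for all $t$.
\end{assumption}

\begin{theorem}\label{thm:convex}
Suppose that Assumptions~\ref{as:L}, \ref{as:g}, and~\ref{as:convex} hold. Run Algorithm~\ref{alg} with $\alpha_t=1/\sqrt T$, and let $\bar x=\frac1T\sum_{t=0}^{T-1}x^t$. Then
\begin{align*}
\E[\Fm(\bar x)-F^*]\le\frac{\E\|x^0-x^*\|^2+sp^2\sigma(\sigma+\Delta Ls)}{2p\sqrt T}.
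\end{align*}
\end{theorem}

This implies \cite[Theorem~3.2]{TV}, where the second term of the numerator is the larger quantity $sp\sigma[\sigma+(\Delta L+\sigma)sp]$. The proof, in Appendix~\ref{sec:convex}, inserts the same biased step into the classical recursion for the squared distance to a minimizer~\cite{NJLS}.

\subsection{The Polyak--\L{}ojasiewicz case}

The last setting of~\cite{TV} replaces convexity by a lower bound on the gradient norm.

\begin{assumption}[PL Condition]\label{as:PL}
There is a constant $\mu>0$ such that $\|\nabla\Fm(x)\|^2\ge2\mu[\Fm(x)-F^*]$ for all $x$.
\end{assumption}

\begin{theorem}\label{thm:PL}
Suppose that Assumptions~\ref{as:L} and~\ref{as:PL} hold, and that Assumption~\ref{as:g} holds at least on a set containing all inner and outer iterates. Run Algorithm~\ref{alg} with $\alpha_t=\frac{2}{\mu(t+1)}$. Then
\begin{align*}
\E[\Fm(x^T)-F^*]\le\frac{5L\sigma^2sp^2}{\mu^2T}.
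\end{align*}
\end{theorem}

The proof starts from two estimates in Appendix~\ref{sec:non-convex} and solves the resulting recursion as in~\cite{KNS}.
\medskip

\begin{proof}
Jensen's inequality and Assumption~\ref{as:g} give $\|\nabla\Fm(x^t)\|\le\sigma$. By~\eqref{eq:bias}, the error $e$ in~\eqref{eq:onestep} therefore satisfies $|\nabla\Fm(x^t)^\top\E_t[e]|\le\sigma^2\eta_t/\sqrt2$. Since $\frac1{\sqrt2}+\frac12\le\frac54$, inequality~\eqref{eq:onestep} yields
\begin{align*}
\E_t[\Fm(x^{t+1})]\le\Fm(x^t)-\alpha_tp\|\nabla\Fm(x^t)\|^2+\tfrac54\alpha_t^2L\sigma^2sp^2 .
\end{align*}
Let $C=5L\sigma^2sp^2/\mu^2$ and $\delta_t=\E[\Fm(x^t)-F^*]$, so that $0\le\delta_t\le\sigma^2/(2\mu)$. We apply the PL condition, take expectations, and multiply by $(t+1)^2$ to find
\begin{align*}
(t+1)^2\delta_{t+1}\le(t+1)(t+1-4p)\,\delta_t+C\le t^2\delta_t+C .
\end{align*}
Summing over $t<T$ gives $T^2\delta_T\le CT$.
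\end{proof}

In \cite[Theorem~3.3]{TV}, the constant $5$ is replaced by $4+8Ls^2/(3\mu)$, which is larger when $\mu\le L$. If $\mu>L$, then $\Fm$ is constant and both bounds are trivial, because~\eqref{eq:DL} at $y=x-\nabla\Fm(x)/L$ gives $\|\nabla\Fm(x)\|^2\le2L[\Fm(x)-F^*]$. Hence Theorem~\ref{thm:PL} implies that result too.

We localized Assumption~\ref{as:g} in Theorem~\ref{thm:PL} because its global form, together with the PL condition, forces $\Fm$ to be constant. Indeed, $D:=\sup_x[\Fm(x)-F^*]$ is then at most $\sigma^2/(2\mu)$. Applying~\eqref{eq:DL} to $-\Fm$ at $y=x+\nabla\Fm(x)/L$ gives $D\ge(1+\mu/L)[\Fm(x)-F^*]$ for all $x$, so $D=0$. The analogous conflict for strongly convex functions was pointed out in~\cite{NNDRST}.

\section{Concluding remarks}\label{sec:con}

All three convergence theorems of~\cite{TV} follow from viewing an outer iteration as one biased gradient step. The same proof answers two questions raised in \cite[Section~5]{TV}.

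The first asks whether the loops over blocks and objectives can be exchanged. We use nothing about the order beyond~\eqref{eq:count}, so our theorems hold for the exchanged loops and for any other interleaving of the steps.

The second concerns parallel, or Gauss--Jacobi, updates. Suppose that each block performs its $p$ steps with the other blocks frozen at $x^t$. Step $\ell$ then evaluates its gradient at $z_\ell=x^t-\alpha_t\sum_{r\in J_\ell}d_r$, where $J_\ell=\{r<\ell: i_r=i_\ell\}$. Lemma~\ref{lem}(b) with $J=J_\ell$ shows that $z_\ell$ satisfies the same bound~\eqref{eq:drift} as $y_\ell$. Replacing $y_\ell$ by $z_\ell$ in the arguments of the gradients, we obtain Theorem~\ref{thm:non-convex} for this variant with the same constants. The remaining question of~\cite{TV}, on non-smooth objectives, is not addressed by our argument.

\appendix
\section*{Appendix}

\section{Basic notation and lemma}\label{sec:basic}

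We write $\E_t$ for the expectation conditional on everything up to the computation of $x^t$. The descent lemma \cite[Proposition~A.24]{B} states that a function $h$ with $L$-Lipschitz gradient on $\R^n$ satisfies
\begin{align}\label{eq:DL}
h(y)\le h(x)+\nabla h(x)^\top(y-x)+\frac L2\|y-x\|^2\qquad\text{for all }x,y.
\end{align}
It applies to $\Fm$, which is a convex combination of the $f_k$. The next lemma records two deterministic consequences of~\eqref{eq:count}.

\begin{lemma}\label{lem}
In every outer iteration the following hold.
\begin{itemize}
\item[(a)] $\sum_{\ell<N}P_{i_\ell}\nabla f_{k_\ell}(x)=p\nabla\Fm(x)$ for all $x\in\R^n$.
\item[(b)] $\big\|\sum_{\ell\in J}P_{i_\ell}v_\ell\big\|^2\le p\sum_{\ell\in J}\|v_\ell\|^2$ for all $J\subseteq\{0,\dots,N-1\}$ and all $v_\ell\in\R^n$.
\end{itemize}
\end{lemma}

\begin{proof}
The sum in (a) equals $\sum_iP_i\sum_km_k\nabla f_k(x)$, and $\sum_iP_i=I$. In (b), each coordinate of the sum on the left has at most $p$ non-zero terms. Apply the Cauchy--Schwarz inequality to each coordinate and add the results.
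\end{proof}

\section{Proof of the non-convex case}\label{sec:non-convex}

\begin{proof}[Proof of Theorem~\ref{thm:non-convex}]
Fix $t$ and any step size $\alpha=\alpha_t>0$, and write $x=x^t$ and $\eta=\eta_t=\alpha LN$. We have $y_\ell-x=-\alpha\sum_{r<\ell}d_r$, where $d_r=P_{i_r}d_r$ and $\E_t\|d_r\|^2\le\sigma^2$. Lemma~\ref{lem}(b) therefore gives
\begin{align}\label{eq:drift}
\E_t\|y_\ell-x\|^2\le\alpha^2\sigma^2p\,\ell,\qquad 0\le\ell\le N .
\end{align}
Let $e:=\frac1p\sum_{\ell<N}P_{i_\ell}\big(\nabla f_{k_\ell}(y_\ell)-\nabla f_{k_\ell}(x)\big)$. By Lemma~\ref{lem}(b) again, smoothness, and~\eqref{eq:drift},
\begin{align}\label{eq:bias}
\E_t\|e\|^2\le\frac{L^2}{p}\sum_{\ell<N}\E_t\|y_\ell-x\|^2\le L^2\alpha^2\sigma^2\,\frac{N^2}{2}=\frac{\sigma^2\eta^2}{2}.
\end{align}
Given all that precedes the draw of $\xi_\ell$, the mean of $d_\ell$ is $P_{i_\ell}\nabla f_{k_\ell}(y_\ell)$. Hence, by Lemma~\ref{lem}(a),
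\begin{align}\label{eq:mean}
\E_t[x^{t+1}-x]=-\alpha\,\E_t\Big[\sum_{\ell<N}P_{i_\ell}\nabla f_{k_\ell}(y_\ell)\Big]=-\alpha p\,\E_t[\nabla\Fm(x)+e].
\end{align}
Now apply the descent lemma between $x$ and $x^{t+1}=y_N$. Using~\eqref{eq:mean} for the linear term and~\eqref{eq:drift} for the quadratic term, we get
\begin{align}\label{eq:onestep}
\E_t[\Fm(x^{t+1})]\le\Fm(x)-\alpha p\,\E_t\big[\nabla\Fm(x)^\top(\nabla\Fm(x)+e)\big]+\frac{\alpha p}{2}\,\sigma^2\eta .
\end{align}
For $u=\nabla\Fm(x)$, the inequality $\|u+e\|^2\ge0$ reads $u^\top(u+e)\ge\frac12\|u\|^2-\frac12\|e\|^2$. Inserting this and~\eqref{eq:bias} into~\eqref{eq:onestep}, and taking total expectations, proves~\eqref{eq:descent}.

We may assume that $\E[\Fm(x^0)]$ is finite. For a constant step size $\alpha$, sum~\eqref{eq:descent} over $t<T$, use $\Fm(x^T)\ge F^*$, and divide by $\alpha pT/2$:
\begin{align*}
\frac1T\sum_{t<T}\E\|\nabla\Fm(x^t)\|^2\le\frac{2\,\E[\Fm(x^0)-F^*]}{\alpha pT}+\sigma^2\left(\eta+\frac{\eta^2}{2}\right).
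\end{align*}
With $\alpha=1/\sqrt T$ and $\eta=Lsp/\sqrt T$, this is~\eqref{eq:ours}.
\end{proof}

\section{Proof of the convex case}\label{sec:convex}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
We keep the notation of Appendix~\ref{sec:non-convex}. Since $\E_t\|d_r\|\le\sigma$, the triangle inequality gives $\E_t\|e\|\le\frac Lp\sum_{\ell<N}\ell\alpha\sigma\le\frac12\alpha L\sigma s^2p$. Expanding the square and using~\eqref{eq:mean} and~\eqref{eq:drift}, and then Assumption~\ref{as:convex}, we obtain
\begin{align*}
\E_t\|x^{t+1}-x^*\|^2
&\le\|x-x^*\|^2-2\alpha p\,(x-x^*)^\top\big(\nabla\Fm(x)+\E_t[e]\big)+\alpha^2\sigma^2sp^2\\
&\le\|x-x^*\|^2-2\alpha p\,[\Fm(x)-F^*]+\alpha^2sp^2\sigma(\sigma+\Delta Ls).
\end{align*}
Take total expectations, sum over $t<T$, and divide by $2\alpha pT=2p\sqrt T$. The claim follows because $\Fm(\bar x)\le\frac1T\sum_{t<T}\Fm(x^t)$ by convexity.
\end{proof}

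\end{document}
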